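# The Exact Logarithmic Regret of Partial Monitoring with Linear Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin et al. (2014) introduced partial monitoring games in which the player sees a linear image of a random vector whose distribution $p$ on $[0,1]^n$ is arbitrary. Given finitely many actions, a global observer set and rewards that are Lipschitz in the mean, they obtained $O(\log T)$ regret when the optimal action is unique. Under the same assumptions on the game, we determine for every $p$ the best coefficient $c(p)\in[0,\infty]$ of $\ln T$ among consistent algorithms. We give one algorithm that attains $c(p)$ at every distribution with a unique optimal action, with no parametric or regularity assumption. It is also optimal at ties if the feedback consists of coordinates or the outcome set is finite. A variant keeps the coefficient at unique optima and matches the regret of any given algorithm up to an additive $\tilde O(\sqrt T)$. Some restriction on ties is necessary: we exhibit a three-armed bandit with linear side information for which no algorithm is optimal at all instances. The results are statistical, and our algorithm is not computationally efficient.

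## 1. Introduction

A player who learns from limited feedback has to pay for the evidence that her favorite action is the best one. For multi-armed bandits the price is known exactly. Lai & Robbins (1985) showed that it is $(c+o(1))\ln T$ over $T$ time steps, where $c$ is an explicit function of the reward distributions. Honda & Takemura (2010) attained the corresponding constant when the rewards are known only to be bounded.

Lin et al. (2014) proposed a much broader model. The environment draws $\mathbf v\in[0,1]^n$ from an unknown distribution $p$, and action $x$ reveals only $M_x\mathbf v$. Their example is a crowdsourcing platform that matches workers to tasks and is told the total performance of a few matched pairs. Their algorithm GCB has $O(T^{2/3}\log T)$ regret in the worst case and $O(\log T)$ regret when the optimal action is unique. This leaves open the true coefficient of $\ln T$, and the role of uniqueness.

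Three obstacles separate these questions from their bandit counterparts.

First, the mean of the feedback does not carry all of its information. If $v_1+v_2$ is always $0$ or $2$, then $v_1=v_2$. If it is always $1$, the two means can be far apart. An optimal player must use the laws of several projections of one unknown distribution, and that distribution need not have a density.

Second, the best action can be played at no cost, so the law of its feedback is eventually known almost perfectly. An arbitrarily small change of this law can create an alternative that is expensive to exclude. The optimal coefficient is therefore discontinuous in $p$.

Third, when there are ties the player may choose which optimal action to verify, and changing that choice wastes earlier exploration.

We address these obstacles with an algorithm called the Distributional Confidence Test (DCT). Its analysis rests on a geometric property of linear feedback: the mean vectors compatible with the *entire law* of $M_x\mathbf v$ form a polytope, whose vertices are expectations of finitely many known functions of the feedback.

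Our contributions, for finite action sets with a global observer set and Lipschitz rewards, are as follows.

- (a) We identify the optimal coefficient $c(p)$ of every instance, with or without ties (Theorem 4.2).
- (b) DCT attains $c(p)$ simultaneously at all instances with a unique optimal action, and at three classes of tied instances (Theorem 4.3). In particular, it is optimal at *every* instance of semi-bandits with arbitrarily correlated bounded outcomes, and of finite-armed linear bandits with unknown bounded reward distributions.
- (c) Attaining $c(p)$ at unique optima adds only $\tilde O(\sqrt T)$ to the worst-case regret (Theorem 4.4).
- (d) With unrestricted ties, a simultaneously optimal algorithm need not exist (Theorem 4.5).

The bounds involving $c(p)$ are asymptotic. Unlike GCB, our algorithm enumerates the actions, and it optimizes over distributions.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 gives the algorithm and the theorems, Section 5 treats crowdsourcing, and Section 6 lists open questions. The proofs are in the supplementary material.

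## 2. Related Work

**Linear partial monitoring.** Chaudhuri & Tewari (2016) obtained $O(\log^2T)$ regret in the model of Lin et al. without assuming uniqueness. Kirschner et al. (2020; 2023) classified the minimax rates for linear rewards and finitely many actions. Di Gennaro et al. (2025) treated adversarial outcomes, and Lattimore (2022) characterized the minimax exponent for general infinite outcome spaces. None of these works determines the coefficient of $\ln T$ in the present model.

**Exact coefficients.** Our constant has the form introduced by Agrawal et al. (1989) and Graves & Lai (1997), and our lower bound uses the classical change of measure. For bandits it reduces to the constant of Burnetas & Katehakis (1996). The closest result in partial monitoring is that of Komiyama et al. (2015), who attain the constant for finitely many outcomes under uniqueness and regularity conditions. Optimal algorithms are also known for Gaussian linear bandits (Lattimore & Szepesvári, 2017), parametric structured bandits (Combes et al., 2017; Degenne et al., 2020), and convex structures with finitely supported rewards (Van Parys & Golrezaei, 2024). Dong & Ma (2023) and Wagenmaker & Foster (2023) treat general interactive problems. They assume a unique optimal decision and impose conditions on likelihood ratios and covering numbers, which the class of all distributions on a cube does not satisfy.

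**Borrowed ideas.** Accumulating plug-in allocations until a test succeeds follows Garivier & Kaufmann (2016). Degenne & Koolen (2019) showed, in pure exploration, that with several correct answers one should minimize over the answers and then stay with one. Divergence tests on increasingly fine partitions go back to Tusnády (1977). Our polytope is a fiber polytope in the sense of Billera & Sturmfels (1992), taken with respect to an arbitrary measure. Our impossibility proof is a category argument in the spirit of Dembo & Peres (1994).

## 3. Model and Definitions

The outcome set $V$ is either $[0,1]^n$ or a finite subset of it. For a distribution $q$ on $V$, let $\nu_q$ be its mean. We allow prior knowledge in the form of a polytope $\Theta\subseteq[0,1]^n$, and let $\mathcal P$ be the set of all distributions on $V$ with $\nu_q\in\Theta$. This set is convex and weakly compact. The model of Lin et al. is the case $V=\Theta=[0,1]^n$.

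The action set $\mathcal X$ is finite. Each action $x$ has a known matrix $M_x$ and a known expected reward $\bar r(x,\nu)$, which is a function of the mean outcome. The environment fixes $p\in\mathcal P$. At time $t$ it draws $\mathbf v(t)\sim p$ independently. The player chooses $x(t)$, possibly at random, and observes $M_{x(t)}\mathbf v(t)$. She does not know the horizon. We write $q_x$ for the law of $M_x\mathbf v$ when $\mathbf v\sim q$.

Let $\Delta_x(z)=\max_y\bar r(y,z)-\bar r(x,z)$, and let $R_{\max}$ be its maximum over $x\in\mathcal X$ and $z\in[0,1]^n$. We abbreviate $\Delta_x=\Delta_x(\nu_p)$. The regret is
$$R_p(T)=\mathbb E\sum_{t=1}^T\Delta_{x(t)} .$$
An algorithm is *consistent* if $R_q(T)=o(T^\gamma)$ for all $q\in\mathcal P$ and all $\gamma>0$.

Let $S=\{x:\Delta_x=0\}$ be the set of optimal actions. Playing them cannot distinguish $p$ from the members of
$$Q(p)=\{q\in\mathcal P: q_x=p_x\text{ for all }x\in S\}.$$
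Put $Z(p)=\{\nu_q:q\in Q(p)\}$. For $a\in S$, the *alternatives* to $a$ form the set
$$\mathrm{Alt}_a=\{q\in Q(p):\Delta_a(\nu_q)>0\}.$$

**Definition 3.1 (Regret coefficient).** Let $D$ denote Kullback–Leibler divergence, with $0\cdot\infty=0$ and $\inf\emptyset=\infty$. For $a\in S$, let
$$H_a=\Big\{\eta\in[0,\infty)^{\mathcal X\setminus S}:\ \sum_{x\notin S}\eta_xD(p_x\|q_x)\ge1\ \text{ for all }q\in\mathrm{Alt}_a\Big\}.$$
Define
$$c_a(p)=\inf_{\eta\in H_a}\sum_{x\notin S}\eta_x\Delta_x,\qquad c(p)=\min_{a\in S}c_a(p).$$

### 3.1. Assumptions

We keep the two assumptions of Lin et al. throughout.

- **Global observer set.** For some $\sigma\subseteq\mathcal X$, the matrix $M_\sigma$ obtained by stacking $M_x$, $x\in\sigma$, has rank $n$.
- **Lipschitz rewards.** Each $\bar r(x,\cdot)$ is $L$-Lipschitz on $[0,1]^n$ in the Euclidean norm.

The next definition lists the instances at which a single algorithm will be shown to be optimal.

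**Definition 3.2 (Tame instance).** A distribution $p\in\mathcal P$ is *tame* if at least one of the following holds.

- (a) The optimal action is unique.
- (b) For each $x\in S$, every row of $M_x$ is a standard basis vector or zero.
- (c) $V$ is finite.
- (d) Rewards are linear, $\bar r(x,z)=\theta_x^\top z$. Moreover, for all $a\in S$ and $b\in\mathcal X$, either $\theta_b-\theta_a$ is in the span of the rows of the matrices $M_x$, $x\in S$, or $\max_{z\in Z(p)}(\theta_b-\theta_a)^\top z\ne0$.

### 3.2. Relationship with other models

In combinatorial semi-bandits and in bandits with feedback graphs, each action reveals a set of coordinates. All their instances are tame by (b), whatever the dependence between coordinates.

Next, take one coordinate per arm, with $M_x=e_x^\top$ and $\bar r(x,z)=z_x$. A suitable $\Theta$ then gives finite-armed linear or Lipschitz bandits with arbitrary reward distributions on $[0,1]$. Again every instance is tame by (b).

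Finally, consider a finite partial monitoring game in which all reward differences are linear combinations of signal indicators. Encoding each outcome by the vector of all its signal indicators puts the game in case (c).

## 4. Learning Algorithm DCT

DCT keeps a *target* action. It plays the target when that action is nearly optimal under every plausible distribution. Otherwise it runs a *block* of exploration, designed to collect one unit of divergence against the alternatives as cheaply as possible. It summarizes the feedback in two ways.

**Statistics.** The first summary comes from the following lemma.

**Lemma 4.1 (Fiber polytope).** *Let $V=[0,1]^n$ and let $M$ be a matrix. There are finitely many Borel maps $v_K:MV\to V$ with $Mv_K(y)=y$ and the following property. For every distribution $\mu$ on $MV$, the means of the distributions on $V$ whose image under $M$ is $\mu$ form the polytope $\mathrm{conv}\{\int v_K\,d\mu\}_K$.*

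If $V$ is the cube, let $\mathcal F_x$ be the set of coordinate functions of these maps for $M=M_x$. If $V$ is finite, let $\mathcal F_x$ consist of the indicators of the points of $M_xV$. In both cases the functions take values in $[0,1]$, and the feedback is a linear function of them. Put $F=\sum_x|\mathcal F_x|$, and write $\mu f=\int f\,d\mu$.

**Histograms.** For each $j\ge1$ and each $x$, fix a Borel partition of $M_xV$ into at most $j^{1/8}$ cells, such that the largest cell diameter tends to $0$ as $j\to\infty$. Let $D_j(\mu\|\mu')$ be the divergence between the vectors of cell probabilities.

**Counters.** Let $n_x$ be the number of plays of $x$ so far, and $\bar p_x$ the empirical law of their feedback. The algorithm also keeps a counter $N_x\le n_x$, and $\hat p_x$ is the empirical law of the *first* $N_x$ observations of $x$. To *raise $N_x$ to $k$* means to set $N_x\leftarrow\max(N_x,k)$ and then play $x$ until $n_x\ge N_x$. The estimate $\hat\nu$ is obtained by applying the pseudoinverse $M_\sigma^+$ to the stacked means of $\hat p_x$, $x\in\sigma$, and projecting onto the cube.

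**The test.** Set
$$\ell_t=\ln(t+2)+2\ln\ln(t+2),\qquad\tau_t=\ell_t^{-1/4},\qquad\lambda(j)=\ln\ln(j+2),$$
$$b_j=|\mathcal X|(j^{1/8}+1)\ln(j^2+1)+2\ln(j+1).$$
At time $t$, with $j$ blocks completed, $\mathcal C_t$ is the set of $q\in\mathcal P$ such that
$$\sum_xN_xD_j(\hat p_x\|q_x)\le\ell_t+b_j,\tag{1}$$
$$|q_xf-\bar p_xf|\le\sqrt{(\ell_t+\ln 2F)/n_x}\quad\text{for all }x\in\mathcal X,\ f\in\mathcal F_x.\tag{2}$$

**The plan.** Block $j$ computes an estimate $S_j$ of the optimal set. For $b\in S_j$, call $q\in\mathcal P$ a *rival* of $b$ if
$$\Delta_b(\nu_q)>j^{-1/4}\quad\text{and}\quad|q_xf-\hat p_xf|\le j^{-1/2}\ \text{ for all }x\in S_j,\ f\in\mathcal F_x .$$
The plan $\eta_j(b)$ minimizes $\sum_{x\notin S_j}\eta_x\Delta_x(\hat\nu)$ over $\eta\in\{0,\frac1j,\frac2j,\dots,j\}^{\mathcal X\setminus S_j}$ subject to
$$\sum_{x\notin S_j}\eta_xD_j(\hat p_x\|q_x)+j\sum_{x\in S_j}D_j(\hat p_x\|q_x)\ge1\quad\text{for all rivals }q\text{ of }b.\tag{3}$$
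Let $\hat c_j(b)$ be the minimum value, or $\infty$ if no $\eta$ qualifies.

**Algorithm 1: DCT**

```
 1: j ← 0; N_x ← 0 and w_x ← 0 for all x; draw U uniformly from [0,1]
 2: loop                                  {t is the current time step}
 3:   if j ≥ 1 and Δ_a(ν_q) ≤ τ_t for all q in C_t then
 4:     play the target a                 {exploitation}
 5:   else
 6:     j ← j + 1                         {exploration block j}
 7:     raise N_x to ⌈√j⌉ for all x
 8:     compute ν̂;  S_j ← {x : Δ_x(ν̂) ≤ j^(-1/8)}
 9:     raise N_x to j² for all x in S_j
10:     compute ĉ_j(b) and η_j(b) for all b in S_j
11:     if j = 1 or ⌊U + λ(j)⌋ > ⌊U + λ(j−1)⌋ then
12:       a ← a minimizer of ĉ_j over S_j {decision block}
13:     if a is in S_j and ĉ_j(a) < ∞ then
14:       for x not in S_j: w_x ← w_x + η_j(a)_x; raise N_x to ⌈w_x⌉
```

Two features deserve comment.

The tolerance $\tau_t$ vanishes, but more slowly than the error in the statistics of the optimal actions. This lets the test ignore alternatives that exist only because $Z(p)$ has been estimated imprecisely, and it is how DCT copes with discontinuities of $c$.

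The target is reconsidered only at sparse random blocks. A change of target can cost order $\ln T$, but the random phase $U$ makes a recent change unlikely at any given horizon.

**The safeguarded version.** Given any algorithm $\mathsf B$, define $\mathrm{DCT}(\mathsf B)$ by two changes.

1. In line 3, replace $\tau_t$ by $\min(\tau_t,\ell_t/\sqrt{n_a})$.
2. If the condition in line 3 fails and $|\mathcal X|(j+1)^2>\sqrt t$, let $\mathsf B$ play this time step instead of starting a block. Algorithm $\mathsf B$ sees only its own steps.

### 4.1. Results on Regret Bound

**Theorem 4.2 (Optimal coefficient).** *Let $p\in\mathcal P$. Every consistent algorithm has $\liminf_T R_p(T)/\ln T\ge c(p)$. The infimum of $\limsup_T R_p(T)/\ln T$ over consistent algorithms equals $c(p)$.*

The algorithms in the second statement may depend on $p$. Our main result removes this dependence.

**Theorem 4.3 (Distribution-dependent bound).** *For every $p\in\mathcal P$, DCT has $R_p(T)=O(\ln^8T)$, with a constant depending on $p$ and the game. In particular, DCT is consistent. For every tame $p$, and hence for every $p$ with a unique optimal action,*
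$$\lim_{T\to\infty}\frac{R_p(T)}{\ln T}=c(p).$$

**Theorem 4.4 (Distribution-independent bound).** *Let $\mathsf B$ have regret $R^{\mathsf B}_p(T)$. For all $p\in\mathcal P$ and all $T$, $\mathrm{DCT}(\mathsf B)$ satisfies*
$$R_p(T)\le R^{\mathsf B}_p(T)+R_{\max}(\sqrt T+3)+2\ell_T\sqrt{(\lambda(T)+2)\,T}.$$
*If $p$ has a unique optimal action, it also satisfies $\limsup_TR_p(T)/\ln T\le c(p)$.*

The added terms do not involve $|\mathcal X|$. With $\mathsf B=\mathrm{GCB}$ we retain the $O(T^{2/3}\log T)$ bound of Lin et al., including its logarithmic dependence on $|\mathcal X|$. If $\mathsf B$ has worst-case regret $\tilde O(\sqrt T)$, so does $\mathrm{DCT}(\mathsf B)$. We do not claim that $\mathrm{DCT}(\mathsf B)$ has subpolynomial regret at ties.

**Theorem 4.5 (No algorithm is optimal at all ties).** *Let $V=\Theta=[0,1]^6$ and $\mathcal X=\{1,2,3\}$. Let action $i$ have reward $v_i$, and let the three feedback vectors be*
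$$(v_1,\ v_4,\ v_3+v_5),\qquad(v_2,\ v_4,\ v_3+v_6),\qquad v_3 .$$
*For every consistent algorithm there is a distribution $p$ with two optimal actions such that*
$$c(p)=0\qquad\text{and}\qquad\limsup_T\frac{R_p(T)}{\ln T}\ge\frac1{4\ln(4/3)} .$$

To compare $c(p)$ with the bound for GCB, recall the constant of Lin et al.,
$$\beta_\sigma=\max\Big\|(M_\sigma^\top M_\sigma)^{-1}\sum_{x\in\sigma}M_x^\top M_x(u_x-u_0)\Big\|_2,$$
where all $u_x$ and $u_0$ range over the cube. If the optimal action is unique and the smallest positive gap is $\Delta_{\min}$, then
$$c(p)\le\frac{8L^2\beta_\sigma^2}{\Delta_{\min}^2}\sum_{x\in\sigma}\Delta_x .\tag{4}$$
Indeed, let $q$ be an alternative and $\delta=\max_{x\in\sigma}\mathrm{TV}(p_x,q_x)$. For $x\in\sigma$ we can write $M_x(\nu_q-\nu_p)=\delta M_x(u_x-u'_x)$ with $u_x,u'_x$ in the cube. Hence $\Delta_{\min}/(2L)\le\|\nu_q-\nu_p\|_2\le2\delta\beta_\sigma$. By Pinsker's inequality some $x\in\sigma\setminus S$ has $D(p_x\|q_x)\ge\Delta_{\min}^2/(8L^2\beta_\sigma^2)$, which gives (4).

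So the leading term in the bound for GCB is, up to a numerical factor, the cost of one feasible point in Definition 3.1: uniform exploration of $\sigma$.

## 5. Crowdsourcing Application

In the example of Lin et al., $\mathbf v$ lists the performance of each worker on each task, and $V=\Theta$ is the cube. An action is the indicator vector $x$ of a matching, with reward $x^\top\mathbf v$. Some matchings report the total $y$ of $s$ of their pairs, and the others report nothing. The reporting matchings form a global observer set.

Here Lemma 4.1 is explicit. To maximize a linear function given the total $y$, one fills the $s$ reported coordinates in order of weight, so that the $k$-th receives
$$\rho_k(y)=\min\{1,\max\{0,y-k+1\}\}.$$
Thus $\rho_1,\dots,\rho_s$ are the only nonconstant statistics needed. The law of one report confines the means of its $s$ pairs exactly to the convex hull of the permutations of $(\mathbb E\rho_1(y),\dots,\mathbb E\rho_s(y))$.

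**Corollary 5.1.** *In the crowdsourcing game, with arbitrarily correlated performances, the following hold.*

1. *If the best matching is unique, then $c(p)<\infty$ and DCT attains it.*
2. *If $s=1$, then DCT attains $c(p)$ at every $p$.*
3. *Suppose there are at least two optimal matchings, all optimal matchings have the same size, and none of them reports anything. Then every consistent algorithm has $R_p(T)/\ln T\to\infty$.*

*Proof.* The first two parts follow from Theorem 4.3 and (4). For the third, let $a\ne b$ be optimal and let $v$ be the indicator vector of $b\setminus a$. For each $\gamma\in(0,1)$, the distribution $q=(1-\gamma)p+\gamma\delta_v$ is in $\mathrm{Alt}_a$, and $D(p_x\|q_x)\le-\ln(1-\gamma)$ for all $x$. Letting $\gamma\to0$ shows that $H_a=\emptyset$ for every $a\in S$. Now apply Theorem 4.2. ∎

The uniqueness assumption in the logarithmic bound of Lin et al. therefore cannot be removed by any algorithm, even in their own application.

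## 6. Future Work

The main open question is computational: for which combinatorial families can $c(p)$ be approached in polynomial time, and at horizons polynomial in $n$? Our analysis gives no rate for the $o(\ln T)$ term. A second question concerns players who know that the coordinates are independent. That class of distributions is not convex, and our mixing arguments do not apply to it. Finally, Definition 3.2 and Theorem 4.5 stop short of characterizing the games that admit an algorithm optimal at every tie.

---

# Supplementary Material

## A. Preliminaries

We may assume that the $i$-th play of $x$ returns the $i$-th term of an i.i.d. sequence with law $p_x$, and that these sequences are independent. The quantities computed in block $j$ depend only on these sequences and on $U$. They are therefore defined whether or not the block is ever run. After block $j$, every counter satisfies $\sqrt j\le N_x\le j^2$.

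Besides the Pinsker, Hoeffding and data-processing inequalities, we use three facts.

**(F1)** On a compact metric space, $D$ is jointly lower semicontinuous under weak convergence (Posner, 1975).

**(F2)** Let $\hat\mu_x$ be the empirical laws of independent i.i.d. samples, of fixed sizes $N_x$, from laws $\mu_x$ on at most $k$ points. Then
$$\Pr\Big(\sum_xN_xD(\hat\mu_x\|\mu_x)\ge u\Big)\le e^{-u}\prod_x(N_x+1)^k .$$
This is the method of types: there are at most $(N+1)^k$ types, and type $\hat\mu$ has probability at most $e^{-ND(\hat\mu\|\mu)}$ (Cover & Thomas, 2006, Chapter 11).

**(F3)** For a feasible finite system of linear inequalities, the distance from a point to the solution set is at most a constant times the largest violation at that point (Hoffman, 1952).

Call an alternative $q$ *mixed* if $q\ge\gamma p$ for some $\gamma>0$. All the divergences $D(p_x\|q_x)$ are then finite. For any $q\in\mathrm{Alt}_a$ and small $\gamma$, the distribution $(1-\gamma)q+\gamma p$ is a mixed alternative, and by convexity its divergences are no larger than those of $q$. So **membership in $H_a$ needs to be checked only on mixed alternatives**.

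In particular, $H_a$ is closed and convex. If $c_a(p)<\infty$, the set $H_a^*$ of its minimizers is nonempty, compact and convex, since $\Delta_x>0$ for $x\notin S$.

For $A\subseteq\mathcal X$, put
$$d_A(q)=\max_{x\in A,\ f\in\mathcal F_x}|q_xf-p_xf|.$$
The feedback is linear in the statistics, so $\|M_x(\nu_q-\nu_p)\|=O(d_{\{x\}}(q))$. The global observer set then gives
$$\|\nu_q-\nu_p\|=O(d_{\mathcal X}(q)).\tag{5}$$
Implied constants may depend on the game and on $p$.

## B. The Lower Bound in Theorem 4.2

Let $n_x(T)$ count the plays of $x$ up to time $T$, and let $A_T$ be a most played action. If $a$ is suboptimal under $q$, then consistency and Markov's inequality give
$$\Pr{}_q(A_T=a)\le T^{-1+o(1)}.\tag{6}$$

Assume that $c'=\liminf R_p(T)/\ln T$ is finite, and put $\xi_x=n_x(T)/\ln T$ for $x\notin S$. Pass to a subsequence attaining $c'$ along which, for each $a\in S$,
$$\Pr{}_p(A_T=a)\to\pi_a,\qquad\mathbb E_p[\xi\,\mathbf 1\{A_T=a\}]\to m^a .$$
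By (6) with $q=p$, we have $\sum_{a\in S}\pi_a=1$.

Fix $a\in S$, a mixed $q\in\mathrm{Alt}_a$ and $\gamma\in(0,1/2)$. Write $D_x=D(p_x\|q_x)$. Let $\Lambda_T$ be the log-likelihood ratio of $p$ against $q$ for the history up to time $T$. Actions in $S$ contribute nothing to it. By the strong law of large numbers, there is a $\Pr_p$-almost surely finite $W$ such that, for all $T$,
$$\Lambda_T\le\sum_{x\notin S}n_x(T)(D_x+\gamma)+W .$$
A change of measure and (6) give
$$\Pr{}_p\big(A_T=a,\ \Lambda_T\le(1-\gamma)\ln T\big)\le T^{1-\gamma}\Pr{}_q(A_T=a)\to0 .$$
Hence the event that $A_T=a$ and $\sum_{x\notin S}\xi_x(D_x+\gamma)\le1-2\gamma$ has vanishing probability. Taking expectations,
$$\sum_{x\notin S}m^a_x(D_x+\gamma)\ge(1-2\gamma)\pi_a .$$
Letting $\gamma\to0$ shows that $m^a/\pi_a\in H_a$ whenever $\pi_a>0$. Therefore
$$c'\ge\sum_{a\in S}\sum_{x\notin S}m^a_x\Delta_x\ge\sum_{a\in S}\pi_ac_a(p)\ge c(p).\qquad∎$$

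## C. Geometry of the Alternatives

**Proof of Lemma 4.1.** For $y\in MV$, let $P_y=\{v\in V:Mv=y\}$. Consider a point in the relative interior of an edge of $P_y$, and let $I$ be the set of its coordinates that lie strictly between $0$ and $1$. The direction of the edge is $\ker M\cap\mathbb R^I$, which must be a line. So all edges of all fibers are parallel to finitely many lines.

The hyperplanes orthogonal to these lines divide $\mathbb R^n$ into finitely many closed full-dimensional cones $K$. Fix $w_0$ in the interior of $K$. It is orthogonal to no edge, so it has a unique maximizer $v_K(y)$ over $P_y$, which is a vertex. Every edge direction $e$ leaving this vertex has $w_0^\top e<0$, and hence $w^\top e\le0$ for all $w\in K$. Thus $v_K(y)$ maximizes every $w\in K$ over $P_y$.

The functions $y\mapsto\max_{v\in P_y}w^\top v$ are upper semicontinuous. Their values at $n$ independent vectors $w\in K$ determine $v_K(y)$ linearly, so $v_K$ is Borel.

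Put $z_K=\int v_K\,d\mu$. The image of $\mu$ under $v_K$ has mean $z_K$ and projects to $\mu$. Mixtures of these images realize every point of $\mathrm{conv}\{z_K\}$.

Conversely, if $q$ projects to $\mu$, then $w^\top\nu_q\le w^\top z_K$ for all $w\in K$. Since the cones cover $\mathbb R^n$, no hyperplane strictly separates $\nu_q$ from $\mathrm{conv}\{z_K\}$. ∎

The next lemma is the only place where the cases of Definition 3.2 are used. It shows that a limit of approximate alternatives is no harder to detect than true alternatives are.

**Lemma C.1.** *Let $p$ be tame and $a\in S$. Let $q_k\in\mathcal P$ converge weakly to $q\in Q(p)$, and suppose that*
$$\Delta_a(\nu_{q_k})>0,\qquad d_S(q_k)/\Delta_a(\nu_{q_k})\to0.\tag{7}$$
*Then for each $\varepsilon\in(0,1)$ there is $q'\in\mathrm{Alt}_a$ with $q'\ge(1-\varepsilon)q$. Consequently, $\sum_{x\notin S}\eta_xD(p_x\|q_x)\ge1$ for all $\eta\in H_a$.*

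*Proof.* *Cases (a)–(c).* We first show that $Z(p)$ is a polytope and that
$$\mathrm{dist}(\nu_{\tilde q},Z(p))=O(d_S(\tilde q))\quad\text{for }\tilde q\in\mathcal P.\tag{8}$$

If $V$ is finite, then $Q(p)$ is the polytope cut out of the polytope $\mathcal P$ by the equations $\tilde q_xf=p_xf$, for $x\in S$ and $f\in\mathcal F_x$. Its linear image $Z(p)$ is a polytope, and (F3) gives (8).

Now let $V$ be the cube. Let $Z_0$ be the set of means of all distributions on $V$ whose feedback laws on $S$ agree with those of $p$, so that $Z(p)=Z_0\cap\Theta$.

- In case (a), Lemma 4.1 gives $Z_0=\mathrm{conv}\{\int v_K\,dp_a\}$ and $\nu_{\tilde q}\in\mathrm{conv}\{\int v_K\,d\tilde q_a\}$.
- In case (b), $Z_0$ consists of the points of the cube that agree with $\nu_p$ on the coordinates revealed by $S$.

In both cases $Z_0$ is a polytope and $\mathrm{dist}(\nu_{\tilde q},Z_0)\le\sqrt n\,d_S(\tilde q)$. Since $\nu_{\tilde q}\in\Theta$, applying (F3) to the combined inequalities of $Z_0$ and $\Theta$ gives (8).

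Let $z_k$ be the point of $Z(p)$ nearest to $\nu_{q_k}$. The function $\Delta_a$ is bounded and $2L$-Lipschitz. So (7) and (8) imply that $z_k\to\nu_q$ and that $\Delta_a(z_k)>0$ for large $k$.

Put $z=\nu_q+(z_k-\nu_q)/\varepsilon$. This point satisfies each inequality of $Z(p)$ that is tight at $\nu_q$, because $z_k$ does. For large $k$ it also satisfies the finitely many others. Hence $z$ is the mean of some $q^\circ\in Q(p)$. The distribution $q'=(1-\varepsilon)q+\varepsilon q^\circ$ lies in $Q(p)$ and has mean $z_k$, so it is an alternative.

*Case (d).* Pass to a subsequence along which the same action $b$ is optimal for all $q_k$. Put $w=\theta_b-\theta_a$, so that $w^\top\nu_{q_k}=\Delta_a(\nu_{q_k})$.

If $w$ were in the span of the rows of $M_x$, $x\in S$, we would have $w^\top\nu_{q_k}\le w^\top\nu_p+O(d_S(q_k))\le O(d_S(q_k))$, contradicting (7). So the maximum of $w^\top z$ over $Z(p)$ is nonzero. It is at least $w^\top\nu_q\ge0$, and is therefore positive. Take $q^\circ\in Q(p)$ attaining it, and set $q'=(1-\varepsilon)q+\varepsilon q^\circ$.

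*The consequence.* We have $D(p_x\|q'_x)\le D(p_x\|q_x)-\ln(1-\varepsilon)$. Apply the constraint defining $H_a$ to $q'$ and let $\varepsilon\to0$. ∎

## D. Concentration and Limits

**Lemma D.1.** *The probability that the test is evaluated at time $t$ and $p\notin\mathcal C_t$ is at most $2e^{-\ell_t}$. These bounds sum to less than $3$.*

*Proof.* Apply (F2), and take a union bound over the at most $j^{2|\mathcal X|}$ counter vectors. This shows that $p$ violates (1) after block $j$ with probability at most $e^{-\ell_t}(j+1)^{-2}$. The sum over $j$ is at most $e^{-\ell_t}$.

By Hoeffding's inequality and a union bound over $x$, $f$ and $n_x\le t$, the distribution $p$ violates (2) with probability at most $2Ft\,e^{-2\ell_t}/(2F)^2\le e^{-\ell_t}$.

Finally, $\sum_te^{-\ell_t}=\sum_{k\ge3}1/(k\ln^2k)\le1/\ln2$. ∎

Let $\hat p_{x,N}$ be the empirical law of the first $N$ observations of $x$. Let $G_j$ be the event that, for all $x$, all $N\ge\sqrt j$, all $i\le N^2$ and all $f\in\mathcal F_x$,
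$$D_i(\hat p_{x,N}\|p_x)\le N^{-2/3},\qquad|\hat p_{x,N}f-p_xf|\le(\ln N)^{3/4}N^{-1/2}.$$
For a single $N$, these conditions fail with probability at most
$$|\mathcal X|N^2(N+1)^{N^{1/4}}e^{-N^{1/3}}+2Fe^{-2(\ln N)^{3/2}} .$$
So the events $G_j$ increase with $j$, and $\Pr(G_j^c)$ decays faster than any power of $j$. The variable $J_0=\min\{j:G_j\text{ holds}\}$ has finite moments of all orders.

On $G_j$, the estimate in line 8 satisfies $\|\hat\nu-\nu_p\|=O(j^{-1/5})$. Hence there is a deterministic $j_1$ such that $S_j=S$ on $G_j$ for all $j\ge j_1$.

**Lemma D.2.** *Fix $x$. Let $j_k\to\infty$, and let $\mu_k$ be laws on $M_xV$ with $D_{j_k}(\mu_k\|p_x)\to0$.*

1. *If $q_k\to q$ weakly, then $\liminf D_{j_k}(\mu_k\|q_{k,x})\ge D(p_x\|q_x)$.*
2. *If $q\ge\gamma p$ for some $\gamma>0$, then $\limsup D_{j_k}(\mu_k\|q_x)\le D(p_x\|q_x)$.*

*Proof.* By Pinsker's inequality, the cell probabilities of $\mu_k$ and $p_x$ differ by $o(1)$ in $\ell_1$.

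(1) Move the mass of each cell to one point of that cell. Since the diameters vanish, the resulting versions of $\mu_k$ and $q_{k,x}$ converge weakly to $p_x$ and $q_x$. Their divergence is $D_{j_k}(\mu_k\|q_{k,x})$. Apply (F1).

(2) For a cell $C$, let
$$g(C)=\max\{\ln(p_x(C)/q_x(C)),\ \ln\gamma\},$$
with $g(C)=\ln\gamma$ if $p_x(C)=0$. Then $|g|\le\ln(1/\gamma)$, so
$$D_{j_k}(\mu_k\|q_x)\le D_{j_k}(\mu_k\|p_x)+\sum_C\mu_k(C)g(C)=\sum_Cp_x(C)g(C)+o(1).$$
Since $u\ln(\gamma v/u)\le\gamma v$, the last sum is at most $D_{j_k}(p_x\|q_x)+\gamma\le D(p_x\|q_x)+\gamma$. The hypothesis remains true for smaller $\gamma$, so we may let $\gamma\to0$. ∎

**Lemma D.3.** *Let $p$ be tame and $a\in S$. Let $j_k\to\infty$, and let $D_{j_k}(\mu_{k,x}\|p_x)\to0$ for every $x$. Let $\zeta_k\in[0,\infty)^{\mathcal X}$ be weights that tend to infinity on $S$ and converge to some $\eta\in H_a$ off $S$. If $q_k\in\mathcal P$ satisfy (7), then*
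$$\liminf_k\sum_x\zeta_{k,x}D_{j_k}(\mu_{k,x}\|q_{k,x})\ge1 .$$

*Proof.* Assume the limit inferior is finite. Pass to a subsequence that attains it and along which $q_k\to q\in\mathcal P$ weakly. For $x\in S$ the divergences tend to $0$, so $q_x=p_x$ by Lemma D.2(1). Thus $q\in Q(p)$. By the same lemma, the limit inferior is at least $\sum_{x\notin S}\eta_xD(p_x\|q_x)$. This is at least $1$ by Lemma C.1. ∎

## E. Analysis of the Plans and the Test

**Lemma E.1.** *Let $p$ be tame and $a\in S$. Uniformly over sample points in $G_j$, as $j\to\infty$, we have $\hat c_j(a)\to c_a(p)$ in $[0,\infty]$. If $c_a(p)<\infty$, then also $\mathrm{dist}(\eta_j(a),H_a^*)\to0$ uniformly.*

*Proof.* It suffices to argue along an arbitrary sequence of indices $j\to\infty$ and sample points in $G_j$. Along such a sequence $S_j=S$ eventually, and $\Delta_x(\hat\nu)\to\Delta_x$. For $x\in S$ we have $N_x=j^2$, and so
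$$|\hat p_xf-p_xf|=o(j^{-1/2}),\qquad jD_j(\hat p_x\|p_x)\le j^{-1/3}.\tag{9}$$

*Upper bound.* Let $\eta\in H_a$ and $\varepsilon>0$. Round $(1+\varepsilon)\eta$ up to multiples of $1/j$. For large $j$ the result lies in the grid of the plan.

Suppose it violates (3) for infinitely many $j$. The violating rivals have gap greater than $j^{-1/4}$, and $d_S=O(j^{-1/2})$ by (9), so they satisfy (7). After dividing (3) by $1+\varepsilon$, we obtain sums as in Lemma D.3 that stay below $1/(1+\varepsilon)$. This is a contradiction. Hence $\limsup\hat c_j(a)\le c_a(p)$.

*Lower bound.* Consider a subsequence along which $\hat c_j(a)$ is bounded. The plans are then bounded, so we may assume that $\eta_j(a)\to\eta$.

Fix a mixed $q\in\mathrm{Alt}_a$. By (9), it is a rival for all large $j$, and the second sum in (3) tends to $0$. Lemma D.2(2) now gives $\sum_{x\notin S}\eta_xD(p_x\|q_x)\ge1$. So $\eta\in H_a$, and
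$$\hat c_j(a)\to\sum_{x\notin S}\eta_x\Delta_x\ge c_a(p).$$

The two bounds prove convergence. When $c_a(p)<\infty$, they also show that the plans are bounded and that all their limit points lie in $H_a^*$. ∎

**Lemma E.2.** *Let $p$ be tame and $\varepsilon>0$. There is a deterministic $i_0$ with the following property. Suppose that*

- *$i\ge i_0$ and $G_i$ holds;*
- *blocks $i+1,\dots,j$ all use the same target $a\in S$ in line 13, and $c_a(p)<\infty$;*
- *$m=j-i\ge j/3$.*

*Then the test in line 3 succeeds at every time $t$ at which exactly $j$ blocks have been completed and $(1+\varepsilon)\ell_t\le m$. If the optimal action is unique, the same holds for $\mathrm{DCT}(\mathsf B)$.*

*Proof.* Otherwise there is a sequence of counterexamples with $i\to\infty$ and a common $a$. Each has some $q\in\mathcal C_t$ for which $\Delta_a(\nu_q)$ exceeds the tolerance.

Let $\bar\eta$ be the average of the $m$ plans. By Lemma E.1 and the convexity and compactness of $H_a^*$, we may assume that $\bar\eta$ converges to a point of $H_a^*$. Line 14 gives $N_x\ge m\bar\eta_x$ for $x\notin S$. Line 9 gives $N_x=j^2\ge mj$ for $x\in S$. Dividing (1) by $m$,
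$$\sum_{x\notin S}\bar\eta_xD_j(\hat p_x\|q_x)+j\sum_{x\in S}D_j(\hat p_x\|q_x)\le\frac1{1+\varepsilon}+\frac{3b_j}j .$$
Since $b_j=o(j)$, this contradicts Lemma D.3 once (7) is verified.

By (2) and $G_i$,
$$d_S(q)\le\max_{x\in S}\frac{\sqrt{\ell_t+\ln2F}+(\ln n_x)^{3/4}}{\sqrt{n_x}}.\tag{10}$$
Here $n_x\ge j^2$ and $\ell_t\le j$. Thus $d_S(q)=O(j^{-1/2})$, while $\tau_t\ge j^{-1/4}$. This gives (7) for DCT.

For $\mathrm{DCT}(\mathsf B)$ we have $S=\{a\}$, $\ln n_a\le\ell_t$ and $t\ge j^2\to\infty$. So the right side of (10) is also $o(\ell_t/\sqrt{n_a})$, and (7) holds again. ∎

## F. Proof of Theorem 4.3

**Exploitation.** For large $t$, the tolerance $\tau_t$ is below every positive gap. Line 4 can then play a suboptimal action only if $p\notin\mathcal C_t$. By Lemma D.1, the total expected regret of line 4 is finite.

Let $J_T$ be the number of blocks started by time $T$. The remaining regret is at most $\sum_x\Delta_xN_x$, with the counters taken after block $J_T$.

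**A bound for every $p$.** Each interval $(j,(j+2)^3]$ contains a decision block, because $\lambda$ increases by more than $1$ across it. Put $J_1=(\max(J_0,j_1)+2)^3$, which has finite moments of all orders. From block $J_1$ on, the target is optimal.

Let $T$ exceed a deterministic threshold, let $t\le T$, and let $j\ge\max(J_1,\ell_T^4)$. Every action has been played at least $\ell_T^2$ times. By (2), $G_j$ and (5), each $q\in\mathcal C_t$ satisfies
$$\|\nu_q-\nu_p\|=O(\ell_T^{-1/2}).\tag{11}$$
So $\Delta_a(\nu_q)=O(\ell_T^{-1/2})\le\tau_t$, and the test succeeds. Hence
$$J_T\le\bar J:=\max(J_1,\lceil\ell_T^4\rceil).\tag{12}$$
The exploration regret is at most $R_{\max}|\mathcal X|\bar J^2$, whose expectation is $O(\ln^8T)$. Thus DCT is consistent, and Section B gives $\liminf R_p(T)/\ln T\ge c(p)$.

**The sharp bound.** Let $p$ be tame with $c(p)<\infty$. Fix $\varepsilon\in(0,1)$, write $\ell=\ell_T$, and set
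$$h=\lceil\ell^{1/10}\rceil,\qquad h'=(h+2)^3,\qquad i=\lceil\varepsilon\ell\rceil,\qquad m=\lceil(1+\varepsilon)\ell\rceil .$$
Take $T$ large, so that in particular $h'\le i$. By (12) and the Cauchy–Schwarz inequality, the event $G_h^c$ contributes $o(1)$ to the expected exploration regret. We now work on $G_h$.

*Cost per block.* There is a decision block in $(h,h']$. By Lemma E.1 and the finiteness of $S$, every block after $h'$ has a target $a\in S$ with $c_a(p)=c(p)$. Its plan has true cost $\sum_{x\notin S}\eta_x\Delta_x\le c(p)+\varepsilon$. In those blocks, line 9 involves only optimal actions. After block $h'$, all $N_x$ and $w_x$ are at most $h'^2$. Therefore
$$\sum_x\Delta_xN_x\le(c(p)+\varepsilon)J_T+O\big(h'^2+\sqrt{J_T}\big),\qquad h'^2=o(\ell).\tag{13}$$

*Number of blocks.* We have $\lambda(i+2m)-\lambda(i)\to0$. So the interval $(i,i+2m]$ contains at most one decision block, and it contains one with probability $o(1)$ over $U$.

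In either case, the interval includes $m$ consecutive blocks with the same target, the last of which has index at most $i+2m\le3m$. Lemma E.2 gives $J_T\le i+2m$. If the interval has no decision block, the lemma applies to blocks $i+1,\dots,i+m$ and gives $J_T\le i+m$. Hence
$$\mathbb E[J_T\mathbf 1_{G_h}]\le(1+2\varepsilon+o(1))\,\ell .$$

Combining this with (13) gives $\limsup R_p(T)/\ln T\le(c(p)+\varepsilon)(1+2\varepsilon)$. Let $\varepsilon\to0$. ∎

## G. The Upper Bound in Theorem 4.2

Let $p$ be any instance with $c(p)<\infty$, not necessarily tame. Fix $a\in S$, $\eta\in H_a$ and $\varepsilon>0$. Consider the following algorithm, which runs in epochs $k=1,2,\dots$.

1. Raise $N_x$ to $k^2$ for $x\in S$, and to $\lceil(1+\varepsilon)\eta_xk+\sqrt k\rceil$ for $x\notin S$.
2. If $D_k(\hat p_x\|p_x)\le N_x^{-2/3}$ for all $x$, play $a$ for $\lceil e^k\rceil$ steps.
3. Otherwise, run a fresh copy of DCT for $\lceil e^k\rceil$ steps.

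At most $\ln T+2$ epochs start by time $T$.

Under $p$, step 3 is reached only on $G_k^c$, and then costs $O(k^8)$ in expectation. These contributions are summable, so
$$\limsup R_p(T)/\ln T\le(1+\varepsilon)\sum_{x\notin S}\eta_x\Delta_x .$$

It remains to prove consistency. Under any $q\in\mathcal P$, steps 1 and 3 have polylogarithmic regret. Step 2 has none if $a$ is optimal for $q$.

Suppose that $a$ is not optimal for $q$. Then either $q_x\ne p_x$ for some $x\in S$, or $q\in\mathrm{Alt}_a$. In both cases Lemma D.2(1) shows that, for large $k$, all data satisfying the condition in step 2 have
$$\sum_xN_xD_k(\hat p_x\|q_x)\ge(1+\varepsilon/2)k .$$
By (F2), this has probability at most $e^{-(1+\varepsilon/2)k+o(k)}$ under $q$. The total expected regret of step 2 is therefore finite.

Taking the infimum over $a$, $\eta$ and $\varepsilon$ completes the proof. ∎

## H. Proof of Theorem 4.4

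**The bound for all $p$.** We treat the three kinds of time step separately.

The steps given to $\mathsf B$ are chosen before their outcomes are drawn. So $\mathsf B$ faces i.i.d. outcomes for at most $T$ steps. Gaps are nonnegative, so these steps cost at most $R_p^{\mathsf B}(T)$.

The blocks occupy at most $|\mathcal X|J_T^2\le\sqrt T$ steps, and cost at most $R_{\max}\sqrt T$.

By Lemma D.1, exploitation steps with $p\notin\mathcal C_t$ cost at most $3R_{\max}$. Every other exploitation step costs at most $\ell_T/\sqrt{n_a}$. A target exploited $T_a$ times therefore contributes at most $2\ell_T\sqrt{T_a}$. There are at most $\lambda(T)+2$ decision blocks, and hence at most that many targets. The Cauchy–Schwarz inequality gives the last term of the bound.

**Unique optimal action.** For large $T$, (11) now implies $\Delta_a(\nu_q)=0$. So the argument for (12) is valid for the smaller tolerance as well.

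Apply that argument with $T=t$. Beyond a deterministic time, the test can fail at time $t$ only if $j<\max(J_1,\ell_t^4)$. A step is given to $\mathsf B$ only if, in addition, $|\mathcal X|(j+1)^2>\sqrt t$. All such steps thus occur before time $O(1)+|\mathcal X|^2(J_1+1)^4$, which has finite expectation.

Lemma E.2 covers $\mathrm{DCT}(\mathsf B)$, so the bounds of Section F on exploitation and exploration apply unchanged. ∎

## I. Proof of Theorem 4.5

The three feedback matrices together have rank $6$, so the game satisfies the assumptions of Section 3.1.

**A family of instances.** For a measurable $g:[0,1]\to[0,1]$, define $p^g$ as follows. Let $v_1=v_2=1/4$ and $v_3=0$. Let $v_4$ be uniform on $[0,1]$. Given $v_4$, let $v_5$ be Bernoulli with mean $g(v_4)$, and let $v_6=1-v_5$. Then $S=\{1,2\}$ and $\Delta_3=1/4$. Put
$$\Phi(g)=\int_0^1\min(g,1-g),\qquad c_0=\frac1{4\ln(4/3)} .$$

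Under any $q\in Q(p^g)$, we have $v_1=v_2=1/4$ and $v_4$ is uniform. Given $v_4$, the variables $y=v_3+v_5$ and $y'=v_3+v_6$ are Bernoulli with means $g(v_4)$ and $1-g(v_4)$. Since $v_3\le\min(y,y')$, we get $\mathbb E_qv_3\le\Phi(g)$. So if $\Phi(g)=1/4$, there are no alternatives, and $c(p^g)=0$.

Conversely, couple $y$ and $y'$ monotonically given $v_4$, and set
$$v_3=\min(y,y'),\qquad v_5=y-v_3,\qquad v_6=y'-v_3 .$$
This defines a member of $Q(p^g)$ under which $v_3$ is Bernoulli with mean $\Phi(g)$. Suppose $\Phi(g)>1/4$. Mixing this distribution with $p^g$ gives alternatives, to both optimal actions, under which $v_3$ is Bernoulli with mean $1/4+\gamma$, for all small $\gamma>0$. Their divergence at action 3 is $-\ln(3/4-\gamma)$. Hence $c(p^g)\ge c_0$.

**The topology.** Give the functions $0\le g\le1$ the weak-$*$ topology of $L^\infty[0,1]$, in which they form a compact metrizable space. We have
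$$\Phi(g)=\inf_A\Big(\int_Ag+\int_{A^c}(1-g)\Big),$$
where $A$ ranges over Borel sets. So $\Phi$ is concave and upper semicontinuous, and $\Gamma=\{g:\Phi(g)\ge1/4\}$ is compact. We need three properties.

1. *The set $\{\Phi>1/4\}$ is dense in $\Gamma$.* Mix $g$ with the constant function $1/2$ and use concavity.

2. *The set $\{\Phi=1/4\}$ is a dense $G_\delta$ in $\Gamma$.* It is the intersection of the relatively open sets $\{\Phi<1/4+1/k\}$. To prove density, let $g\in\Gamma$. Choose a $\{0,1\}$-valued $g_k$ with the same integral as $g$ on each interval $[(i-1)/k,i/k]$. Then $g_k\to g$ and $\Phi(g_k)=0$. Since $\Phi$ is continuous along the segment from $g$ to $g_k$, it equals $1/4$ at some point of that segment. These points converge to $g$.

3. *For any algorithm and any $T$, the map $g\mapsto R_{p^g}(T)$ is continuous.* The regret is a finite sum of integrals
$$\int\psi(u_1,\dots,u_T)\prod_{t=1}^Th_t(u_t)\,du,$$
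where $\psi$ is bounded, measurable and independent of $g$, and each $h_t$ is $g$ or $1-g$. Such an integral is continuous in $g$ when $\psi$ is a product of one-variable functions. Linear combinations of these products are dense in $L^1$, and $|h_t|\le1$, so it is continuous for every $\psi$.

**Conclusion.** Fix a consistent algorithm. For $k\ge2$, let
$$O_k=\{g\in\Gamma:\ R_{p^g}(T)>(c_0-1/k)\ln T\text{ for some }T\ge k\}.$$
This set is open by property 3. By Section B it contains $\{\Phi>1/4\}$, so it is dense by property 1. By property 2 and Baire's theorem, some $g$ with $\Phi(g)=1/4$ lies in every $O_k$. For this $g$, we have $c(p^g)=0$ and $\limsup R_{p^g}(T)/\ln T\ge c_0$. ∎
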